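# When an Incorrect Covariogram Gives Asymptotically Optimal Nonlinear Interpolation in Model-Based Geostatistics

Claude

*Autonomous unpublished manuscript*

Kriging with an incorrect covariogram is asymptotically optimal in a fixed domain when the relative error of the covariance operator is compact. This article develops the corresponding theory for nonlinear prediction in a class of spatial generalized linear mixed models that includes the logistic binomial and log-linear Poisson models, and the answer is different. Let the latent field on a compact subset of $\mathbb R^d$ be at least as smooth as a Matérn field of smoothness $\nu$. Let a fixed working model have comparable variances and a mean error in the Cameron–Martin space. If the relative error lies in a Schatten class $S_q$ with $1/q>1/2-\nu/d$, then for every dense design and every sequence of linear predictands, the working predictors are asymptotically efficient and their variances asymptotically correct, in probability. This covers equivalent measures and many orthogonal ones. For $\nu>d/2$, compactness is necessary and sufficient. For $\nu<d/2$ it is not sufficient. Consider binomial or Poisson data on a cube, and two spectral densities of order $|\omega|^{-2\nu-d}$ whose ratio differs from 1 by a term of one sign and exact order $|\omega|^{-a}$. The conclusion then holds for all dense designs if and only if $a>\max(0,d/2-\nu)$. On a planar grid of $n$ sites, an exponential covariogram with the wrong slope at the origin raises the mean squared error for the average linear predictor from $O(n^{-1})$ to at least order $n^{-2/3}$.

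KEY WORDS: Equivalent measures; Fixed-domain asymptotics; Generalized linear mixed model; Kriging; Matérn class; Nonlinear prediction; Schatten class.

## 1. INTRODUCTION

Spatial interpolation is always carried out with a covariogram that is to some extent wrong. In a fixed domain this cannot be cured by collecting more data, because some covariogram parameters have no consistent estimator (Zhang 2004). It is therefore important to know which errors in a covariogram affect interpolation.

For linear interpolation the answer is known. Stein (1988, 1990) proved that kriging under an incorrect model is uniformly asymptotically optimal when the correct and incorrect Gaussian measures are equivalent. Stein (1993) showed that, under a regularity condition, it is enough for the ratio of the spectral densities to converge to a positive limit at high frequencies, however slowly. Kirchner and Bolin (2022) found necessary and sufficient conditions, the main one being compactness of an operator that measures the relative error of the covariance.

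Spatial counts are usually analyzed with the generalized linear mixed models (GLMM's) of Diggle, Tawn, and Moyeed (1998). The best predictor is then nonlinear, and projection arguments do not apply. Zhang (2004) used the theorem of Blackwell and Dubins (1962) to show that equivalent measures give merging predictive distributions for future counts. That is a statement about absolute differences. It does not give efficiency for the latent field, whose prediction error itself tends to 0. Zhang asked about the conditional distribution of the latent field and about incorrect regression coefficients, and he suggested that similar interpolations arise only from equivalent measures. More recently, Bevilacqua and Araya (2026) compared kriging with the conditional mean for transformed Gaussian fields observed without error. I know of no earlier efficiency theory for a GLMM whose working measure may be orthogonal to the true one.

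This article provides such a theory for canonical links and a fixed working model. Theorem 1 gives a sufficient condition that is valid for every dense design and does not require stationarity. It lies between compactness, which governs kriging, and the Hilbert–Schmidt condition, which governs equivalence. Its position is determined by the smoothness $\nu$ of the field. Theorem 2 shows on a regular grid that the exponent in this condition cannot be improved when $\nu<d/2$. An error that is harmless for kriging can then change the rate of convergence of the nonlinear predictor. Theorem 3 combines the two into a necessary and sufficient condition for stationary models with a power-law spectral discrepancy.

Section 2 describes the models. Section 3 states the main results, and Section 4 applies them to common covariograms. Section 5 discusses what remains open. Proofs are in the Appendix.

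## 2. THE SPATIAL GLMM AND THE WORKING MODEL

Let $D\subset\mathbb R^d$ be compact, and let $\eta(s)$, $s\in D$, be the linear predictor, that is, the mean plus the spatial random effect. At stage $n$ there are sites $s_1,\dots,s_n\in D$ with sizes $m_1,\dots,m_n\ge1$. These are nonrandom and may change with $n$. Given $\eta$, the components of $Y=(Y_1,\dots,Y_n)$ are independent, and $Y_i$ has density

$$\exp\{y\,\eta(s_i)-m_i\psi(\eta(s_i))\}$$

with respect to a measure free of $\eta$. I assume that $\psi\in C^4(\mathbb R)$ and

$$\psi''>0,\qquad |\psi'''|+|\psi''''|\le C\psi''. \tag{1}$$

This covers binomial data, with $\psi(x)=\log(1+e^x)$; Poisson data, with $\psi(x)=e^x$; and Gaussian measurement errors of known variance, with $\psi$ quadratic. The design is *dense* if $\sum_{s_i\in U}m_i\to\infty$ for every nonempty relatively open $U\subset D$. The sites may be arbitrarily clustered and the sizes arbitrarily unequal.

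Under the true measure $P_0$, the field $\eta$ is Gaussian with continuous mean $\mu_0$ and covariance $K_0$. I assume that for some Matérn covariogram $K$ of smoothness $\nu>0$,

$$K-K_0\ \text{ is nonnegative definite on } D. \tag{2}$$

The Matérn covariogram with variance $\sigma^2$ and scale $\alpha$ has spectral density proportional to $\sigma^2\alpha^{2\nu}(\alpha^2+|\omega|^2)^{-\nu-d/2}$. Thus (2) holds whenever $K_0$ has a spectral density bounded by $C(1+|\omega|)^{-2\nu-d}$. It implies that $\eta-\mu_0$ has Hölder continuous paths.

Let $H$ be the closed linear span in $L^2(P_0)$ of the variables $\varphi_s=\eta(s)-\mu_0(s)$. Under the working measure $P_1$, the law of $Y$ given $\eta$ is unchanged, and $\eta$ is Gaussian with

$$\mu_1(s)=\mu_0(s)+\langle g,\varphi_s\rangle,\qquad K_1(s,t)=\langle\varphi_s,(I+T)\varphi_t\rangle. \tag{3}$$

Here $g\in H$, and $T$ is bounded and self-adjoint with $I+T\ge cI$ for some $c>0$. In words, the two models give comparable variances to all linear combinations, and the means differ by an element of the Cameron–Martin space. These are the first two conditions of Kirchner and Bolin (2022). Conditions (1)–(3) are assumed throughout.

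The operator $T$ is the relative error of the covariance. Write $T\in S_q$ if its singular values satisfy $\sum_k s_k(T)^q<\infty$, and $T\in S_\infty$ if $T$ is compact. By the Feldman–Hájek theorem, the two laws of $\eta$ are equivalent if and only if (3) holds with $T\in S_2$. By Kirchner and Bolin (2022, thm. 3.8), kriging is uniformly asymptotically efficient with asymptotically correct variances, for all admissible sequences of linear observations, if and only if $T\in S_\infty$.

## 3. ASYMPTOTICALLY EQUAL INTERPOLATION AND MAIN RESULTS

A *predictand* is a variable $F=\int\eta\,d\lambda$ of positive variance, where $\lambda$ is a nonrandom finite signed measure on $D$. Point values, contrasts, and block averages are examples. I say that the two models give *asymptotically equal interpolation* along a design if, for every sequence of predictands $F_n$,

$$\frac{\{E_1(F_n|Y)-E_0(F_n|Y)\}^2}{\operatorname{var}_0(F_n|Y)}\to0
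\quad\text{and}\quad
\frac{\operatorname{var}_1(F_n|Y)}{\operatorname{var}_0(F_n|Y)}\to1 \tag{4}$$

in $P_0$-probability. The first ratio is the relative excess in conditional mean squared error caused by using $P_1$. Allowing arbitrary sequences makes the requirement uniform over predictands. For Gaussian data the variances are nonrandom and the difference of the predictors is Gaussian, so (4) reduces to uniform asymptotic optimality in Stein's sense.

**Theorem 1.** Suppose that $T\in S_q$ for some $q\in[2,\infty]$ with

$$\frac1q>\frac12-\frac\nu d. \tag{5}$$

Then the two models give asymptotically equal interpolation along every dense design. Moreover, the total variation distance between the two conditional laws of $F_n$ given $Y$ tends to 0 in $P_0$-probability. Conversely, if the models give asymptotically equal interpolation along any one design, then $T$ is compact.

For $\nu>d/2$, condition (5) allows $q=\infty$, so compactness is necessary and sufficient. For every $\nu>0$ it allows some $q>2$, so equivalence of measures is not required. The next two corollaries address the questions of Zhang (2004) mentioned in Section 1.

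**Corollary 1.** Let $d\le3$, let $D$ be infinite, and let $K_j$ be Matérn with parameters $(\sigma_j^2,\alpha_j,\nu)$, $j=0,1$. Let $\mu_1-\mu_0$ be the restriction of a function in the Sobolev space of order $\nu+d/2$, as happens when the intercept or the coefficients of smooth covariates are wrong. Along any dense design, the models give asymptotically equal interpolation if and only if $\sigma_0^2\alpha_0^{2\nu}=\sigma_1^2\alpha_1^{2\nu}$.

**Corollary 2.** Assume (5) and a dense design. Let $\chi$ be continuously differentiable with $0<|\chi'(x)|\le Ce^{C|x|}$. Then (4) also holds for $F_n=\chi(\eta(t_n))$, for any points $t_n\in D$ with $K_0(t_n,t_n)>0$. In particular, it holds for binomial probabilities and Poisson intensities.

For equivalent measures and nested designs, the total variation statement can also be obtained by the martingale argument of Blackwell and Dubins (1962). That argument requires a likelihood ratio, which does not exist when $T\notin S_2$.

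To examine the sharpness of (5), let both models be stationary, with constant means and spectral densities $f_0,f_1$. Suppose that for some $a\ge0$ and one fixed choice of sign,

$$f_j(\omega)\asymp(1+|\omega|)^{-2\nu-d}\ \text{ on }\mathbb R^d,\qquad
\pm\Big\{\frac{f_1(\omega)}{f_0(\omega)}-1\Big\}\asymp|\omega|^{-a}\ \text{ for large }|\omega|. \tag{6}$$

Here $\asymp$ means that the ratio of the two sides lies between positive constants. Conditions (2) and (3) then hold, and $T$ is compact whenever $a>0$.

**Theorem 2.** Assume (6) with $\nu<d/2$ and $0\le a\le d/2-\nu$. Let $D=[0,1]^d$, let the sites be the centers of a partition of $D$ into $n$ equal cubes, and let $m_i=1$. (A common size can be absorbed into $\psi$.) Put

$$\bar\eta=\frac1n\sum_i\eta(s_i),\qquad \bar\mu=\frac1n\sum_i\psi'(\eta(s_i)).$$

(a) The optimal mean squared error for $\bar\eta$ is $O(n^{-1})$. If $\psi$ is not quadratic, then for some $c>0$,

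$$\liminf_{n\to\infty}P_0\Big\{|E_1(\bar\eta|Y)-E_0(\bar\eta|Y)|\ge c\,n^{-(2\nu+a)/(2\nu+d)}\Big\}>0.$$

Hence the mean squared error of the working predictor is at least of order $n^{-(4\nu+2a)/(2\nu+d)}$.

(b) For every $\psi$ satisfying (1), $E_1(\bar\mu|Y)-E_0(\bar\mu|Y)=o_P(n^{-1/2})$.

The reason can be described informally. The data resolve the field down to distances of order $h=n^{-1/(2\nu+d)}$, and they determine local averages of $\psi'(\eta)$. Converting these to averages of $\eta$ requires the variance of the unresolved part of the field, which must be taken from the covariogram. The working model misstates it by an amount of order $h^{2\nu+a}$. This is negligible at a point when $a>0$, but it does not average out. For a block it must be compared with the standard error $n^{-1/2}=h^{\nu+d/2}$. Related second-order biases are familiar in lognormal kriging (Chilès and Delfiner 1999) and in semiparametric Bayesian theory (Castillo and Rousseau 2015).

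**Theorem 3.** Let $D=[0,1]^d$, let $\psi$ be nonquadratic, and assume (6). The two models give asymptotically equal interpolation along every dense design if and only if

$$a>\max(0,\ d/2-\nu).$$

By comparison, kriging requires only $a>0$, whereas the spectral condition for equivalence used by Zhang (2004) requires $a>d/2$.

## 4. EXAMPLES

In each example the data are binomial or Poisson and $D$ is the unit cube.

*Example 1.* Zhang (2004) simulated planar binomial data with covariogram $\sigma^2\exp(-x/\theta)$ and $(\sigma^2,\theta)=(1,.2)$. He then interpolated with $(2,.4)$ and with $(1.8,.4)$. The first choice preserves $\sigma^2/\theta$, and Corollaries 1 and 2 give the asymptotic agreement of predicted values and variances that his plots suggest. For the second choice, $\nu=1/2$, $d=2$, and $a=0$. On a grid, this 10% error in $\sigma^2/\theta$ raises the mean squared error for the average log-odds from $O(n^{-1})$ to at least order $n^{-2/3}$. With Gaussian measurement errors, the same mistake changes the predictor by only $o_P(n^{-1/2})$, by Theorem 2(b).

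*Example 2.* In the plane, let the true covariogram be an exponential one plus a Matérn component of smoothness $\nu'>1/2$. Suppose that the working model omits the second component. Then $a=2\nu'-1$. The omission is always asymptotically harmless for kriging. In the GLMM it is harmless along all dense designs if and only if $\nu'>3/4$.

*Example 3.* Consider two powered-exponential covariograms $\sigma_j^2\exp\{-(\alpha_jx)^p\}$, where $0<p<2$ and $p\ne1$, with the same $\sigma_j^2\alpha_j^p$ and different scales. The tail expansion of isotropic stable densities (Kolokoltsov 2000) is

$$f_j(\omega)=\sigma_j^2\{c_1\alpha_j^p|\omega|^{-d-p}+c_2\alpha_j^{2p}|\omega|^{-d-2p}+o(|\omega|^{-d-2p})\},\qquad c_1>0,\ c_2\ne0.$$

Thus $\nu=p/2$ and $a=p$. Interpolation is asymptotically equal along all dense designs if and only if $p>d/3$. For two Matérn covariograms with the same $\nu$ and $\sigma^2\alpha^{2\nu}$ and different scales, $a=2$, and the condition is $d<4+2\nu$.

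## 5. SUMMARY AND DISCUSSION

Under (1)–(3), the condition for asymptotically optimal kriging carries over to model-based geostatistics when $\nu>d/2$. When $\nu<d/2$, which includes the exponential covariogram in the plane, nonlinear interpolation can require a more accurate covariogram than kriging does. It still requires less than equivalence of measures.

Several questions remain. Theorem 1 concerns conditional mean squared errors and convergence in probability; I have not proved that the ratio of unconditional mean squared errors converges. For $\nu<d/2$, Theorem 2 shows that no class $S_q$ with $1/q<1/2-\nu/d$ is sufficient. Equality in (5) is not settled, and for $\nu\le d/2$ I do not claim that (5) is necessary for an individual nonstationary model. Finally, the working model is fixed. Parameters estimated from the same data, noncanonical links, and general nonlinear block functionals need further work.

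## APPENDIX: PROOFS

The two conditional laws are compared by running their Langevin diffusions with the same noise, a standard coupling. An explicit linear response is subtracted from their difference, and convexity controls what is left. All supremum-norm estimates are then needed only under the true model.

### Notation and Standard Facts

Fix $n$ and a predictand $F$, and put $\varphi_F=F-E_0F\in H$. Write $\varphi_i=\varphi_{s_i}$, and discard sites with $\varphi_i=0$. Let $V$ be the span of $\varphi_1,\dots,\varphi_n,\varphi_F$, and let $\Pi$ be the projection onto $V$.

For $x\in H$, write $|x|$ for its norm, $x_i=\langle\varphi_i,x\rangle$, and $\Phi x=(x_1,\dots,x_n)$. Let $N=\operatorname{diag}(m_i)$. For $z\in\mathbb R^n$, put $\|z\|^2=\sum m_iz_i^2$ and $\|z\|_\infty=\max|z_i|$. For $x\in V$, these symbols denote the norms of $\Phi x$. Constants $c,C$ do not depend on $n$ or $F$.

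There is a random vector $\xi\in V$ with $\eta_i:=\eta(s_i)=\mu_0(s_i)+\xi_i$ and $F=E_0F+\langle\varphi_F,\xi\rangle$. It is standard normal under $P_0$. Under $P_1$ it has mean $\Pi g$ and covariance $\Pi(I+T)|_V$, which I write as $(I+A)^{-1}$. Given $Y$, its density under $P_j$ is proportional to $e^{-U_j}$, where

$$\nabla U_0(x)=x-\Phi^\top\{Y-N\psi'(\mu_0+\Phi x)\},\qquad \nabla U_1(x)=\nabla U_0(x)+Ax-\tilde g,$$

and $\tilde g=(I+A)\Pi g$. Both $U_j$ are uniformly convex.

Define $\Gamma=(I+\Phi^\top N\Phi)^{-1}$, $|x|_\Gamma^2=\langle x,\Gamma x\rangle$, and $v_i=|\varphi_i|_\Gamma^2$. Then $\Gamma$ commutes with $\Pi$, and

$$|x|_\Gamma^2=\min_{z\in\mathbb R^n}\Big\{\Big|x-\sum z_i\varphi_i\Big|^2+\sum\frac{z_i^2}{m_i}\Big\}=\sup_{y\neq 0}\frac{\langle x,y\rangle^2}{|y|^2+\|y\|^2}. \tag{A.1}$$

Let $\tau_k=s_k(A\Gamma^{1/2})$, computed on $V$. Because $A=-(I+A)\Pi T$ on $V$,

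$$\tau_k\le C\min\{s_k(T),\ \|T\Gamma^{1/2}\|_{\rm op}\}. \tag{A.2}$$

I use the following facts, whose constants do not depend on the dimension.

**(F1)** For a density proportional to $e^{-U}$ with $\nabla^2U\ge I$, the covariance matrix lies between $(E\nabla^2U)^{-1}$ and $E\{(\nabla^2U)^{-1}\}$ (the Cramér–Rao inequality; Brascamp and Lieb 1976). The $L^p$ norm of a centered linear function is at most $C_p$ times its standard deviation (Borell 1974). A Lipschitz function $u$ satisfies $Ee^{u-Eu}\le e^{\operatorname{Lip}(u)^2/2}$ (Ledoux 2001, chap. 5).

**(F2)** For standard normal $\xi$, a smooth vector field $u$, and $p\ge2$, Meyer's inequality (Nualart 2006, prop. 1.5.8) gives

$$E|\langle u(\xi),\xi\rangle-\operatorname{div}u(\xi)|^p\le C_pE\{|u(\xi)|^p+\|\nabla u(\xi)\|_{\rm HS}^p\}.$$

**(F3)** For matrices, $|\operatorname{tr}(L_1L_2L_3)|\le\sum_ks_k(L_1)s_k(L_2)s_k(L_3)$. If $0\le\Xi\le I$ and $\operatorname{tr}\Xi\le\ell$, then $\operatorname{tr}(L\Xi L^\top)\le\sum_{k\le\lceil\ell\rceil}s_k(L)^2$. If $\Xi,K\ge0$, then the operator norm and trace of the entrywise product $\Xi\circ K$ are at most $\max_iK_{ii}$ times those of $\Xi$ (Horn and Johnson 1991, chaps. 3 and 5).

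Write $E_Y$ for conditional expectation given $Y$ under $P_0$. Write $X=O_*(c_n)$ if $E_Y|X|^p=O_P(c_n^p)$ for every $p\ge1$. This relation follows from the corresponding unconditional moment bounds, and it respects products by Hölder's inequality.

The letter $Z$ denotes a variable that is at least 1, is $O_*(1)$, does not depend on the site, and may change from line to line. Two special cases are $Z_Y$, a $Y$-measurable variable that is $O_P(1)$, and $Z_0=C\exp(C\max_i|\eta_i|)$. The latter has bounded moments of all orders because $\sup_D|\eta|$ has Gaussian tails.

Put $\hat\xi=E_Y\xi$, $\hat\eta=E_Y\eta$, $e=\xi-\hat\xi$, $w_i=\psi''(\hat\eta_i)$, $W=\operatorname{diag}(w_i)$, and $W_\xi=\operatorname{diag}(\psi''(\eta_i))$. Define

$$G=(I+A+\Phi^\top NW\Phi)^{-1},\quad G_0=(I+\Phi^\top NW\Phi)^{-1},\quad G_\xi=(I+A+\Phi^\top NW_\xi\Phi)^{-1}.$$

By (1), $\psi''(x+u)/\psi''(x)$ lies between $e^{-C|u|}$ and $e^{C|u|}$. Hence $G_\xi$ is within a factor $Z_0$ of $\Gamma$ as a quadratic form, and $G$ and $G_0$ are within a factor $Z_Y$. By (F1),

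$$Z_Y^{-1}\Gamma\le\operatorname{cov}_Y(\xi)\le(E_YZ_0)\Gamma,\qquad \operatorname{cov}_Y(\xi)\le I. \tag{A.3}$$

### Three Lemmas

Put $\kappa_k=k^{-1/2-\nu/d}$. For a set $\mathcal I$ of indices, put $\ell(\mathcal I)=\sum_{i\in\mathcal I}m_iv_i$. Part (a) of the first lemma is an estimate of the type due to Birman and Solomyak (1967).

**Lemma 1.**

(a) For $z\in\mathbb R^n$, $s_k(\operatorname{diag}(z)\Phi)\le C(\sum z_i^2)^{1/2}\kappa_k$.

(b) $\ell(\mathcal I)\le C(\sum_{\mathcal I}m_i)^{d/(2\nu+d)}$, and $\ell(\{i:v_i>v\})\le Cv^{-d/(2\nu)}$. Consequently, $\sum_iv_i^p\le C_p$ for $p>1+d/(2\nu)$.

(c) Along a dense design, $\Gamma^{1/2}\to0$ strongly on $H$.

(d) Under (6), $s_k(T)\le Ck^{-a/d}$.

*Proof.* (a) By (2), the function $s\mapsto\langle x,\varphi_s\rangle$ extends, linearly in $x$, to a function with Sobolev norm of order $\nu+d/2$ at most $C|x|$. Multiply the extension by a smooth cutoff and expand it in a real Fourier series on a larger cube. If the $k$ lowest coefficients vanish, the Cauchy–Schwarz inequality bounds its supremum by $Ck^{-\nu/d}|x|$. Thus all $\varphi_s$ lie within $Ck^{-\nu/d}$ of one subspace of dimension at most $k$. The singular values of $\operatorname{diag}(z)\Phi$ therefore satisfy

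$$ks_{2k}^2\le\sum_{j>k}s_j^2\le Ck^{-2\nu/d}\sum z_i^2.$$

(b) Deleting the sites outside $\mathcal I$ increases $\Gamma$. By (a), $\ell(\mathcal I)\le\sum_k\min(1,C\kappa_k^2\sum_{\mathcal I}m_i)$, which gives the first bound. For $\mathcal I=\{i:v_i>v\}$, substitute $\sum_{\mathcal I}m_i\le\ell(\mathcal I)/v$ to get the second. For the third, sum over dyadic ranges of $v_i$, using $m_i\ge1$ and $v_i\le C$.

(c) In (A.1), take $x=\varphi_s$ and let $z$ be probability weights proportional to $m_i$ on a small neighborhood of $s$. This shows that $|\varphi_s|_\Gamma\to0$. The $\varphi_s$ span a dense subspace, and $\Gamma\le I$.

(d) For $x=\int\varphi_s\,d\lambda(s)$, condition (6) gives $|\langle x,Tx\rangle|\le C\|\lambda\|^2_{-\nu-d/2-a/2}$ and $|x|^2\asymp\|\lambda\|^2_{-\nu-d/2}$, where the subscripts are Sobolev orders. For distributions supported in $D$, these norms are equivalent to the periodic ones on a larger cube. If the $k$ lowest Fourier coefficients of $\lambda$ vanish, then $|\langle x,Tx\rangle|\le Ck^{-a/d}|x|^2$. The min–max principle completes the proof. ∎

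Fix a small $\varepsilon>0$, and put $\sigma_i=v_i^{1/2-\varepsilon}$ and $\sigma_*=\max\sigma_i$. Suppose that variables $X_i$ satisfy $E|X_i|^p\le C_pv_i^{p/2}$ for every $p$, or the conditional version with $Z_Y$ in place of $C_p$. Bound $\max_i(|X_i|/\sigma_i)^p$ by the sum over $i$, and apply Lemma 1(b) with $p$ large. This gives

$$|X_i|\le Z\sigma_i\quad\text{for all }i. \tag{A.4}$$

By (A.3) and (F1), this applies to $e_i$.

The next lemma controls the linear response. Define

$$\delta_i=\langle\varphi_i,G_\xi A\varphi_i\rangle,\qquad \zeta=G_\xi\Big\{A\xi+\sum_im_i\psi'''(\eta_i)\delta_i\varphi_i\Big\}.$$

Let $S(\mathcal I)=\sum_{k\le\lceil\ell(\mathcal I)\rceil}\tau_k^2$, and let $S$ be its value for the set of all indices. With $\mathcal I_l=\{i:2^{-l-1}<v_i\le2^{-l}\}$, put

$$\beta_1^2=\sum_l2^{-l(1-2\varepsilon)}S(\mathcal I_l),\qquad \beta_2=\sum_k\tau_k\kappa_k\min\Big\{1,\ \kappa_k\Big(\sum_i m_i\Big)^{1/2}\Big\}.$$

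**Lemma 2.** For nonrandom $x\in V$,

$$\langle x,\zeta\rangle=O_*(\tau_1|x|_\Gamma),\quad |\zeta_i|\le Z\sigma_i,\quad \|\zeta\|^2=O_*(S),\quad \sum_im_i\sigma_i^2\zeta_i^2=O_*(\beta_1^2). \tag{A.5}$$

The same bounds hold with $GAe$ in place of $\zeta$. Also, $|\delta_i|\le Z\sigma_i$ and $\|\delta\|=O_*(\beta_2)$.

*Proof.* Put $L=AG_\xi^{1/2}$, $Q=G_\xi^{1/2}\Phi^\top N^{1/2}$, and $\dot W=\operatorname{diag}(\psi'''(\eta_i))$. Then $s_k(L)\le Z_0\tau_k$, and the operator norms of $Q$ and $\dot W$ are at most $Z_0$. The vector field $u_x(\xi)=AG_\xi x$ has derivative

$$\nabla u_x=-LQ\operatorname{diag}(\dot WQ^\top G_\xi^{1/2}x)\,\Phi.$$

Taking the trace shows that $\langle x,\zeta\rangle=\langle u_x,\xi\rangle-\operatorname{div}u_x$. Because $|\varphi_i|\le C$, also $|u_x|+\|\nabla u_x\|_{\rm HS}\le Z_0\tau_1|x|_\Gamma$. Now (F2) gives the first bound in (A.5), and (A.4) gives the second.

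For a nonrandom set $\mathcal I$, let $\Xi=Q1_{\mathcal I}Q^\top$, where $1_{\mathcal I}$ is the coordinate projection. Let $\Xi_1=Q\{(\dot WQ^\top\Xi Q\dot W)\circ(\Phi\Phi^\top)\}Q^\top$. By (F3), both matrices have operator norm at most $Z_0$ and trace at most $Z_0\ell(\mathcal I)$. Therefore

$$\sum_{i\in\mathcal I}m_i\{|u_{\varphi_i}|^2+\|\nabla u_{\varphi_i}\|_{\rm HS}^2\}=\operatorname{tr}\{L(\Xi+\Xi_1)L^\top\}\le Z_0S(\mathcal I).$$

Apply (F2) with $x$ a combination of the $m_i^{1/2}\varphi_i$, $i\in\mathcal I$, with independent standard normal coefficients, and average over the coefficients. It follows that $\sum_{\mathcal I}m_i\zeta_i^2$ has $L^p$ norm at most $C_pS(\mathcal I)$. This gives the third bound, and Minkowski's inequality over the sets $\mathcal I_l$ gives the fourth.

By (A.3), the conditional variance of $\langle x,GAe\rangle$ is at most $|AGx|^2\le Z_Y\tau_1^2|x|_\Gamma^2$. The preceding trace bound, with $W$ in place of $W_\xi$, gives

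$$\sum_{i\in\mathcal I}m_i|AG\varphi_i|^2\le Z_YS(\mathcal I), \tag{A.6}$$

with $Z_Y$ not depending on $\mathcal I$. The bounds for $GAe$ follow from (F1), (A.4), and Minkowski's inequality.

Finally, $|\delta_i|\le C|G_\xi\varphi_i|\le Z_0v_i^{1/2}$. If $\sum z_i^2=1$, then (F3) and Lemma 1(a), applied both to $Q$ and to $\operatorname{diag}(z)\Phi$, give

$$\sum_iz_im_i^{1/2}\delta_i=\operatorname{tr}\{Q^\top L^\top\Phi^\top\operatorname{diag}(z)\}\le Z_0\beta_2. \tag{A.7}$$

This bounds $\|\delta\|$. ∎

I now construct the coupling. Given $Y$, take the stationary solutions of

$$d\xi_t=-G\nabla U_0(\xi_t)\,dt+(2G)^{1/2}d\mathcal B_t,\qquad d\tilde\xi_t=-G\nabla U_1(\tilde\xi_t)\,dt+(2G)^{1/2}d\mathcal B_t,$$

driven by one two-sided Brownian motion. By uniform convexity, two solutions of either equation approach each other exponentially fast. The stationary solutions are thus limits of solutions started in the remote past, and they are jointly stationary. Their marginal laws are the conditional laws of $\xi$ under $P_0$ and $P_1$. In particular, $(\xi_t,Y)$ has the true joint law for each $t$.

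From now on $E_Y$ also averages over $\mathcal B$, and the time index is dropped where possible. With $\hat\zeta=E_Y\zeta$, define

$$\Delta_t=-\hat\zeta-\int_0^\infty\exp(-u)\,GA(\xi_{t-u}-\hat\xi)\,du,\qquad y_t=\tilde\xi_t-\xi_t-\Delta_t.$$

By Jensen's inequality, $\Delta$ satisfies all four bounds in (A.5). The variable $\|GAe\|_\infty$ is a $C$-Lipschitz function of $\xi$ with conditional mean $O_P(1)$. Hence (F1) and Jensen's inequality also give $\exp(C\|\Delta\|_\infty)=O_*(1)$. Put

$$\begin{aligned}
\Psi_i&=\psi'(\eta_i+\Delta_i+y_i)-\psi'(\eta_i+\Delta_i),\\
r_i&=\psi'(\eta_i+\Delta_i)-\psi'(\eta_i)-w_i\Delta_i,\\
b_i&=r_i+E_Y\big[\{\psi''(\eta_i)-w_i\}\zeta_i-\psi'''(\eta_i)\delta_i\big],\\
\mathcal D&=\langle y,(I+A)y\rangle+\sum_im_i\Psi_iy_i.
\end{aligned}$$

By (1),

$$\Psi_iy_i\ge Z^{-1}\min(y_i^2,|y_i|),\qquad \|y\|_\infty\le C\mathcal D^{1/2},\qquad |y|^2+\|y\|^2\le Z(\mathcal D+\mathcal D^{3/2}). \tag{A.8}$$

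**Lemma 3.** The identity

$$(I+A)E_Yy+\Phi^\top NE_Y(\Psi+b)=\tilde g \tag{A.9}$$

holds. With $\beta=\beta_1+\beta_2$, for every fixed $j\ge0$,

$$E_Y\mathcal D=O_P\big(\beta^2+\sigma_*^j\beta^4+|\tilde g|_\Gamma^2\big). \tag{A.10}$$

*Proof.* The definition of $\zeta$ can be rewritten as

$$A\xi=G^{-1}\zeta+\sum_im_i\big[\{\psi''(\eta_i)-w_i\}\zeta_i-\psi'''(\eta_i)\delta_i\big]\varphi_i. \tag{A.11}$$

Taking $E_Y$ gives an expression for $A\hat\xi$. Substituting it into $A\xi=Ae+A\hat\xi$ yields

$$\nabla U_1(\tilde\xi)-\nabla U_0(\xi)=G^{-1}(\Delta+\hat\zeta)+Ae+(I+A)y+\Phi^\top N(\Psi+b)-\tilde g.$$

Because $d\Delta/dt=-\Delta-\hat\zeta-GAe$, it follows that

$$G^{-1}\,dy/dt=-(I+A)y-\Phi^\top N(\Psi+b)+\tilde g.$$

Given $Y$, all terms have finite moments, since $\xi,\tilde\xi,\Delta$ have Gaussian tails and $\psi'$ grows at most exponentially. Stationarity of $y$ gives (A.9). Stationarity of $\langle y,G^{-1}y\rangle$ gives

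$$E_Y\mathcal D=E_Y\Big\{\langle\tilde g,y\rangle-\sum_im_ib_iy_i\Big\}. \tag{A.12}$$

By (1), $|r_i|\le Z\sigma_i|\Delta_i|$ and $|\psi''(\eta_i)-w_i|\le Z\sigma_i$. Lemma 2 then gives $\|b\|=O_*(\beta)$ and $\|b\|_\infty=O_*(\sigma_*)$.

Let $Z$ be the variable in the first inequality of (A.8). If $|b_i|\le1/(4Z)$, then $|b_iy_i|\le\Psi_iy_i/4+Zb_i^2$. At the other sites $|b_i|\le4Zb_i^2$, so their total contribution to (A.12) is at most

$$CZ\|b\|^2\mathcal D^{1/2}\,1\{4Z\|b\|_\infty>1\}\le\mathcal D/4+CZ^2\|b\|^4(4Z\|b\|_\infty)^j.$$

Finally, (A.1), (A.8), Young's inequality, and $|\tilde g|\le C$ give $\langle\tilde g,y\rangle\le\mathcal D/4+Z|\tilde g|_\Gamma^2$, with a new $Z$. Substitution in (A.12) proves (A.10). ∎

### Proof of Theorem 1

Because $T$ is compact, Lemma 1(c) gives $\|T\Gamma^{1/2}\|_{\rm op}\to0$. Hence $\tau_1\to0$, and $|\tilde g|_\Gamma\le|g|_\Gamma+\tau_1|g|\to0$. By Lemma 1(b), $\ell(\mathcal I_l)\le C2^{ld/(2\nu)}$. Therefore

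$$\beta_1^2\le C\sum_k\tau_k^2k^{-2\nu(1-2\varepsilon)/d},\qquad \beta_2\le\sum_k\tau_kk^{-1/2-\nu/d}.$$

With $s_k(T)$ in place of $\tau_k$, both series converge for small $\varepsilon$, by (5) and Hölder's inequality. By (A.2) and dominated convergence, $\beta\to0$. Lemma 3 with $j=0$ gives $E_Y\mathcal D=o_P(1)$. By (A.1), (A.5), (A.8), and Hölder's inequality,

$$E_Y|\langle\varphi_F,\tilde\xi-\xi\rangle|\le|\varphi_F|_\Gamma\big[O_P(\tau_1)+E_Y\{Z(\mathcal D^{1/2}+\mathcal D^{3/4})\}\big]=o_P(|\varphi_F|_\Gamma).$$

Standardize both conditional laws of $F=F_n$ by the conditional mean and standard deviation under $P_0$. By (A.3), the $L^1$ Wasserstein distance between the standardized laws is $o_P(1)$. Both are log-concave, being marginals of log-concave laws.

The log-concave laws on $\mathbb R$ with mean 0 and variance 1 form a weakly compact set. Weak convergence of log-concave densities to a density implies convergence in total variation and of all moments (Cule and Samworth 2010, prop. 2). A small Wasserstein distance therefore forces the means, the variances, and the laws in total variation to be close, uniformly over this set. This proves sufficiency.

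Conversely, suppose that $T$ is not compact. Then there is $c>0$ such that every closed subspace of finite codimension contains a unit vector $x$ with $|\langle x,Tx\rangle|>c$. Otherwise $T$ would be a norm limit of operators of finite rank. Apply this to the orthogonal complement of $\{\varphi_i,(I+T)\varphi_i:i\le n\}$. The finite combinations of the $\varphi_s$ that lie in this subspace are dense in it, so $x$ can be taken to come from a predictand $F_n$. This predictand is independent of $Y$ under both models. Its variance ratio is $1+\langle x,Tx\rangle$, so (4) fails. ∎

### Proofs of Corollaries 1 and 2

In Corollary 1, let $c=\sigma_1^2\alpha_1^{2\nu}/(\sigma_0^2\alpha_0^{2\nu})$. By Zhang (2004, thm. 2), $K_1/c$ and $K_0$ define equivalent centered Gaussian measures. Thus (3) holds, and $T-(c-1)I\in S_2$. Because $H$ is infinite dimensional, $T$ is in $S_2$ if $c=1$ and is not compact otherwise. Theorem 1 applies in both cases.

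In Corollary 2, write $\eta(t_n)=\hat\eta(t_n)+u_nX$, where $u_n^2=\operatorname{var}_0(\eta(t_n)|Y)$. The set $\{\varphi_s:s\in D\}$ is compact, so $u_n=o_P(1)$ by Lemma 1(c) and (A.3). Also $\hat\eta(t_n)=O_P(1)$. Under either conditional law, $X$ is log-concave with mean $o_P(1)$ and variance $1+o_P(1)$. It therefore has uniformly exponential tails, with probability tending to 1. By the mean value theorem,

$$\frac{\chi(\eta(t_n))-\chi(\hat\eta(t_n))}{u_n\chi'(\hat\eta(t_n))}-X$$

has conditional second moment $o_P(1)$ under both laws. This gives (4). ∎

### Proof of Theorem 2

Now $N=I$. Put

$$h=n^{-1/(2\nu+d)},\qquad \rho=h^{a-d/2},\qquad \Lambda=nh^{2\nu+a}=h^{a-d}=n^{1/2}h^\nu\rho.$$

The assumptions give $\Lambda\ge n^{1/2}$, $\rho^2\le\Lambda$, and $\rho=o(\Lambda)$. The quantity to be bounded below is

$$\mathcal T=n\{E_1(\bar\eta|Y)-E_0(\bar\eta|Y)\}=\sum_i(E_Yy_i-\hat\zeta_i).$$

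By (A.1), $|\sum\varphi_i|_\Gamma^2\le n$. Together with (A.3), this proves that the optimal mean squared error is $O(n^{-1})$.

*Step 1: Orders of magnitude.* The function $s\mapsto\langle x,\varphi_s\rangle$ has Hölder norm of order $\nu(1-\varepsilon)$ at most $C|x|$. On a cube of side $h$ in $D$ containing $s_i$, it is thus within $Ch^{\nu(1-\varepsilon)}|x|$ of a polynomial of degree at most $\nu$. This cube contains a grid of order $h^{-2\nu}$ sites. The supremum of such a polynomial on the cube is at most a constant times its root mean square on that grid. Hence $x_i^2\le Ch^{2\nu(1-\varepsilon)}(|x|^2+\|x\|^2)$, and (A.1) gives $v_i\le Ch^{2\nu(1-\varepsilon)}$.

By Lemma 1, $\sum v_i\le Ch^{-d}$ and $\tau_k\le Ck^{-a/d}$. Because $a<d/2$, it follows that $S\le C\rho^2$ and $\beta_1\le C\sigma_*\rho$. Splitting the series for $\beta_2$ at $k=h^{-d}$ gives $\beta_2\le Ch^\nu\rho\log(1/h)$.

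Write $X\lesssim c_n$ if $X=O_*(h^{-\varepsilon}c_n)$ for every $\varepsilon>0$. The coupling does not depend on $\varepsilon$. Lemmas 2 and 3, with $j$ large, therefore give

$$\begin{gathered}
\|e\|_\infty,\ \|\Delta\|_\infty\lesssim h^\nu,\qquad \|\zeta\|,\ \|GAe\|,\ \|\Delta\|,\ \|\Phi GA\|_{\rm HS}\lesssim\rho,\\
\|\delta\|,\ \|b\|\lesssim h^\nu\rho,\qquad E_Y\mathcal D\lesssim\Lambda^2/n=h^{2\nu+a}\Lambda.
\end{gathered} \tag{A.13}$$

For any $Z$, moreover,

$$E_Y\Big(Z\sum_i|y_i|\Big)\lesssim\Lambda. \tag{A.14}$$

To see this, enlarge $Z$ so that (A.8) holds with it. When $Z\le h^{-\varepsilon}$, use $\sum|y_i|\le(nZ\mathcal D)^{1/2}+Z\mathcal D$. The complementary event has conditional probability $O_P(h^j)$ for every $j$. On that event, use $\sum|y_i|\le Cn\mathcal D^{1/2}$ and Hölder's inequality.

*Step 2: Reduction to second-order terms.* Lemma 2 gives $\sum\hat\zeta_i=O_P(\tau_1n^{1/2})$. This is $o_P(\Lambda)$. Indeed, either $a<d/2-\nu$ and $n^{1/2}=o(\Lambda)$, or $a=d/2-\nu>0$ and $\tau_1\to0$.

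I need a smoothing operation. Let $u$ be a $Y$-measurable function on $D$ whose Hölder norm of some positive order is $O_P(1)$. Extend it by projection onto $D$, multiply by a fixed cutoff equal to 1 near $D$, and mollify at scale $h^{1/4}$. The result $u^\circ$ is supported in a fixed bounded set and satisfies

$$\sup|u^\circ|\le\sup_D|u|,\qquad \sup_D|u^\circ-u|=O_P(h^c),\qquad \|u^\circ\|_{\rm Sob}=O_P(n^{1/8}) \tag{A.15}$$

for some $c>0$. Here $\|\cdot\|_{\rm Sob}$ is the Sobolev norm of order $\nu+d/2$. By Jensen's inequality, $\hat\eta$ has such a Hölder norm, and so does any continuously differentiable function of $\hat\eta$.

Take $u=1/\psi''(\hat\eta)$. By (6) there is $\gamma\in V$ with $\gamma_i=u^\circ(s_i)$ and $|\gamma|=O_P(n^{1/8})$. The inner product of (A.9) with $\gamma$ gives

$$\sum_i\gamma_iE_Y(\Psi_i+b_i)\lesssim n^{1/8}\Lambda/n^{1/2}.$$

Considering $|y_i|\le1$ and $|y_i|>1$ separately in (1) shows that $|\Psi_i-\psi''(\eta_i+\Delta_i)y_i|\le C\Psi_iy_i$. Thus, by (A.13) and (A.14), $\sum E_Y|\Psi_i-w_iy_i|\lesssim h^\nu\Lambda$. By (A.13)–(A.15), replacing $\gamma_i$ with $1/w_i$ costs $o_P(\Lambda)$. Consequently,

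$$\mathcal T=-\sum_iw_i^{-1}E_Yb_i+o_P(\Lambda). \tag{A.16}$$

*Step 3: Evaluation of $E_Yb_i$.* Write $p_i\approx q_i$ if $\sum|p_i-q_i|=o_P(\Lambda)$. For an operator $M$ on $V$, write $[M]_i=\langle\varphi_i,M\varphi_i\rangle$. Put $X=GA\xi$ and $\dot w_i=\psi'''(\hat\eta_i)$. All variances and covariances in this step are conditional on $Y$.

Because $\|\Phi G\Phi^\top\|_{\rm op}\le Z_Y$, (A.11) gives $\|X-\zeta\|\lesssim h^\nu\rho$. Next, $G_\xi-G=G\Phi^\top(W-W_\xi)\Phi G_\xi$. Repeat (A.7) with $Q^\top$ multiplied on the left by $\Phi G\Phi^\top(W-W_\xi)$, whose operator norm is $\lesssim h^\nu$. This shows that the vector with entries $\delta_i-[GA]_i$ has norm $\lesssim h^{2\nu}\rho$. Taylor's theorem and (A.13) now give

$$E_Yb_i\approx\dot w_i\big\{E_Y(e_i\Delta_i+\Delta_i^2/2)+\operatorname{cov}(\xi_i,X_i)-[GA]_i\big\},$$

the sum of the absolute errors being $\lesssim n^{1/2}h^{2\nu}\rho=h^\nu\Lambda$. Because $E_Y\Delta=-\hat\zeta$ and $\hat\zeta_i^2\approx(E_YX_i)^2$,

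$$2E_Y(e_i\Delta_i+\Delta_i^2/2)\approx\operatorname{var}(\xi_i+\Delta_i)-\operatorname{var}(\xi_i)+E_YX_i^2-\operatorname{var}(X_i).$$

To evaluate the covariances, put $R_i=\psi'(\eta_i)-\psi'(\hat\eta_i)-w_ie_i$. Then $\rho\|R\|\lesssim h^\nu\Lambda$, and $\nabla U_0(\xi)=G_0^{-1}e+\Phi^\top R$ up to a $Y$-measurable term. Integration by parts gives $\operatorname{cov}(\nabla U_0(\xi),\xi)=I$, so

$$\operatorname{cov}(\xi)=G_0-\operatorname{cov}(G_0\Phi^\top R,\xi). \tag{A.17}$$

Note that $G_0AG=GAG_0=G_0-G$. Because $\|GAe\|\lesssim\rho$, the Cauchy–Schwarz inequality and (A.17) give

$$\operatorname{cov}(\xi_i,X_i)\approx[G_0-G]_i,\qquad \operatorname{var}(X_i)\approx[GAG_0AG]_i=[G_0-G-GAG]_i.$$

The process $\xi+\Delta$ has noise $(2G)^{1/2}d\mathcal B$ and drift $-(\xi+\Delta)-G\Phi^\top R$, up to a $Y$-measurable term. By Itô's formula and stationarity,

$$\operatorname{var}(\xi_i+\Delta_i)=[G]_i-\operatorname{cov}\{(G\Phi^\top R)_i,\ \xi_i+\Delta_i\}.$$

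Subtract the diagonal of (A.17), and put $M=\Phi GAG_0\Phi^\top$. Then

$$\operatorname{var}(\xi_i+\Delta_i)-\operatorname{var}(\xi_i)=[G-G_0]_i-\operatorname{cov}\{(G\Phi^\top R)_i,\Delta_i\}+\operatorname{cov}\{(MR)_i,\xi_i\}.$$

The second term is $\approx0$ because $\|\Delta\|\lesssim\rho$. The sum of the absolute values of the third is $E_Y(R^\top M^\top\Sigma\Phi e)$ for a $Y$-measurable diagonal matrix $\Sigma$ of signs. By (A.3), this is at most $Z_Y(E_Y\|R\|^2)^{1/2}\|M\|_{\rm HS}$. Because $\|M\|_{\rm HS}\le Z_Y\|\Phi GA\|_{\rm HS}\lesssim\rho$, the third term is also $\approx0$.

When these expressions are combined, all terms containing $G_0$ cancel. With $\theta=\psi'''(\hat\eta)/\psi''(\hat\eta)^2$ and $\theta_i=\theta(s_i)$, (A.16) becomes

$$\mathcal T=\sum_i\theta_iw_i\big\{[GA]_i-\tfrac12[GAG]_i-\tfrac12E_YX_i^2\big\}+o_P(\Lambda). \tag{A.18}$$

*Step 4: An event on which $\theta$ is nearly constant.* Choose $\eta_*$ with $\theta_*=\psi'''(\eta_*)/\psi''(\eta_*)^2\ne0$. For $\varepsilon_0\in(0,1)$, let $\Omega_n=\{\sup_D|\hat\eta-\eta_*|\le\varepsilon_0\}$.

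By Lemma 1(c) and (A.3), $\hat\eta-\eta\to0$ in probability at each point. The Hölder bounds make the convergence uniform. Constants belong to the Cameron–Martin space, so $P_0(\sup_D|\eta-\eta_*|<\varepsilon_0/2)>0$. Hence $\liminf P_0(\Omega_n)>0$. Steps 4 and 5 take place on $\Omega_n$. The constants in them, including those in $O(\cdot)$, are nonrandom and do not depend on $\varepsilon_0$.

Let $G_*$ be $G$ with $W$ replaced by $\psi''(\eta_*)I$. The resolvent identity gives $\|(G-G_*)x\|\le C\varepsilon_0\|G_*x\|$ for every $x\in V$. The nonrandom operator $\Phi G_*A$ has bounded operator norm and, as in (A.6), Hilbert–Schmidt norm at most $C\rho$. The Gaussian quadratic form $\|G_*A\xi\|^2$ therefore has mean and variance at most $C\rho^2$. Its conditional mean given $Y$ differs from its mean by $O_P(\rho)$. Comparing both sides below with $\theta_*\psi''(\eta_*)\|\Phi G_*A\|_{\rm HS}^2$ gives

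$$\sum_i\theta_iw_iE_YX_i^2=\sum_i\theta_iw_i[GA^2G]_i+O(\varepsilon_0\Lambda)+o_P(\Lambda).$$

Let $K_0,K_1$ now denote the covariance matrices at the sites, and put $B=K_0-K_1$ and $J=(I+K_1W)^{-1}$. From $\Phi G(I+A)=J\Phi$ and $B=\Phi(I+A)^{-1}A\Phi^\top$, one obtains $\Phi GA\Phi^\top=JB$ and $\Phi G(A+A^2)G\Phi^\top=JBJ^\top$. Thus

$$\mathcal T=\operatorname{tr}\{\operatorname{diag}(\theta_i)W(JB-\tfrac12JBJ^\top)\}+O(\varepsilon_0\Lambda)+o_P(\Lambda). \tag{A.19}$$

I next replace $\theta$ by $\theta_*$. Note that $WJ=(K_1+W^{-1})^{-1}$ and $0\le J^\top WJ\le WJ$. For a function $u$, let $\mathcal Q(u)=u^\top WJu$, computed from its values at the sites. Then $\mathcal Q(u)\le C\min(\|u\|_{\rm Sob}^2,\|u\|^2)$.

Write $B=B_+-B_-$, where $B_\pm$ correspond to the positive and negative parts of $f_0-f_1$. Let $\varpi$ be an auxiliary stationary Gaussian field, independent of $Y$, with either part as its spectral density. For a smooth function $\vartheta$ supported in a fixed bounded set,

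$$E_\varpi\mathcal Q(\vartheta\varpi)\le C\{\Lambda\sup|\vartheta|^2+\|\vartheta\|_{\rm Sob}^2\}. \tag{A.20}$$

To prove this, split $\varpi$ at frequency $1/h$. The high-frequency part has variance at most $Ch^{2\nu+a}$, and so contributes at most $C\Lambda\sup|\vartheta|^2$. For the low-frequency part, the expected squared Sobolev norm of the product with $\vartheta$ is at most

$$C\int\!\!\int_{|\omega|\le1/h}|\mathcal F\vartheta(\omega')|^2(1+|\omega+\omega'|)^{2\nu+d}(1+|\omega|)^{-2\nu-d-a}\,d\omega\,d\omega',$$

where $\mathcal F$ is the Fourier transform. This is at most $C(h^{a-d}\|\vartheta\|_{L^2}^2+\|\vartheta\|_{\rm Sob}^2)$, which proves (A.20).

Taking $\vartheta$ to be a fixed cutoff gives $\operatorname{tr}(WJB_\pm)=E_\varpi\mathcal Q(\varpi)\le C\Lambda$. Since $J^\top WJ\le WJ$, replacing $\theta$ by $\theta_*$ in the $JBJ^\top$ term of (A.19) costs $O(\varepsilon_0\Lambda)$. For the $JB$ term, take $\vartheta=(\theta-\theta_*)^\circ$. By (A.15) and (A.20),

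$$|\operatorname{tr}\{\operatorname{diag}(\vartheta(s_i))WJB_\pm\}|\le\{E_\varpi\mathcal Q(\vartheta\varpi)\,E_\varpi\mathcal Q(\varpi)\}^{1/2}\le C\varepsilon_0\Lambda+o_P(\Lambda).$$

The smoothing error contributes $o_P(\Lambda)$, because $\sum|[GA]_i|\lesssim\Lambda$ by (A.13) and Step 3. Therefore

$$\mathcal T=\theta_*\operatorname{tr}\{(WJ-\tfrac12J^\top WJ)(B_+-B_-)\}+O(\varepsilon_0\Lambda)+o_P(\Lambda). \tag{A.21}$$

*Step 5: The leading term does not vanish.* The matrix $WJ-\frac12J^\top WJ$ lies between $WJ/2$ and $WJ$. By (6), one of $B_\pm$ has a bounded, compactly supported spectral density. The low-frequency estimate above shows that its contribution to (A.21) is $O(1)$.

For large $n$, the other dominates the matrix $B_h$ whose spectral density is $ch^{2\nu+d+a}1\{1/h\le|\omega|\le2/h\}$. Here $\operatorname{tr}B_h\ge c\Lambda$. Because $2/h\le\pi n^{1/d}$ for large $n$, Parseval's identity for the grid gives $\|B_h\|_{\rm op}\le Cnh^{2\nu+d+a}=Ch^a$.

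Let $k=\lfloor c'h^{-d}\rfloor$, with $c'>0$ so small that $k\|B_h\|_{\rm op}\le\frac12\operatorname{tr}B_h$. By Lemma 1(a), all but the $k$ largest eigenvalues of $K_1$ are at most $Cn\kappa_k^2\le C$. If $\Pi_k$ projects onto the corresponding $k$ leading eigenvectors, then $WJ\ge c(I-\Pi_k)$. Hence

$$\operatorname{tr}(WJB_h)\ge c(\operatorname{tr}B_h-k\|B_h\|_{\rm op})\ge c\Lambda.$$

On $\Omega_n$, (A.21) now gives $|\mathcal T|\ge(c-C\varepsilon_0)\Lambda-o_P(\Lambda)$. Choosing $\varepsilon_0$ small proves (a).

*Step 6: Proof of (b).* This uses only Step 1. Each $\nabla U_j$ has mean 0 under its own conditional law, so

$$\sum_i\{E_1(\psi'(\eta_i)|Y)-E_0(\psi'(\eta_i)|Y)\}\varphi_i=\tilde g-A\hat\xi+(I+A)(\hat\zeta-E_Yy).$$

Take the inner product with a nonrandom $\gamma\in V$ such that $\gamma_i=1$ for all $i$ and $|\gamma|\le C$. The terms in $\tilde g$, $\hat\xi$, and $\hat\zeta$ are $O_P(1)$, the last by Lemma 2. The term in $y$ is $\lesssim\Lambda/n^{1/2}=n^{1/2}h^{2\nu+a}$. Division by $n$ proves (b). ∎

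### Proof of Theorem 3

If $a>\max(0,d/2-\nu)$, choose $q\ge2$ with $1/2-\nu/d<1/q<a/d$. Then $T\in S_q$ by Lemma 1(d), and Theorem 1 applies.

If $0<a\le d/2-\nu$, use the grid and $F_n=\bar\eta$. By Theorem 2, the numerator of the first ratio in (4) is at least $c/n$ with probability bounded away from 0. The denominator is $O_P(1/n)$, so (4) fails.

If $a=0$, fix a nonzero smooth function $u$ supported in the interior of $D$. Let $x_\omega$ be $\int\varphi_s\,u(s)\cos(\omega\cdot s)\,ds$, normalized to unit length. As $|\omega|\to\infty$, its spectral mass escapes to infinity. Thus $x_\omega\to0$ weakly, while (6) keeps $|\langle x_\omega,Tx_\omega\rangle|$ bounded away from 0. So $T$ is not compact, and (4) fails by Theorem 1. ∎
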